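\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inter}{int}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Distance to hyperbolicity cones via eigenvalues:\\ a sharp gap theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

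\begin{abstract}
The distance from a symmetric matrix to the positive semidefinite cone is the norm of its negative eigenvalues. For a general hyperbolicity cone, with the norm induced by the hyperbolic polynomial, this expression is only a lower bound for the distance. We determine all the values that the worst-case ratio $\kappa$ between the two takes in each degree $d$. These values have a gap. Either $\kappa=1$ and the polynomial is a product of powers of Euclidean Jordan determinants, or $\kappa^2\geq 1+1/(2d-1)$, whatever the number of variables. This constant is attained for odd $d\geq3$, and we also find the exact constant for even $d$. For minimal polynomials of non-symmetric cones, we show that the infimum of $\kappa^2$ is $1+(1+o(1))/d$. As a special case, a space of $d\times d$ Hermitian matrices that contains the identity and is closed under taking positive parts, up to a relative error $\varepsilon<1/\sqrt{2d}$, is a Jordan algebra.
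\end{abstract}

\section{Introduction}\label{sec:int}
Hyperbolicity cones \cite{Ga59,BGLS01,Re06} share a good deal of spectral theory with the positive semidefinite cone. A complete hyperbolic polynomial $p$ of degree $d$ assigns to every point $x$ a vector of eigenvalues $\lambda(x)\in\R^d$. Its cone $\Lambda$ consists of the points with nonnegative eigenvalues, and $\norm{x}\coloneqq\norm{\lambda(x)}_2$ is a Euclidean norm. In their study of projections onto $\Lambda$, Nagano, Louren\c{c}o and Takeda \cite{NLT} examined the formula
\begin{equation}\label{eq:guess}
\dist(x,\Lambda)=\norm{\lambda(x)_-}_2,
\end{equation}
where $\lambda(x)_-$ is the negative part of $\lambda(x)$. They proved it for isometric polynomials whose eigenvalues can be prescribed arbitrarily, and they gave numerical evidence that it fails in general.

The right-hand side of \eqref{eq:guess} only requires the roots of one univariate polynomial, and it never exceeds the left-hand side. It is therefore a useful estimate even when it is not exact. Its quality is measured by
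\begin{equation}\label{eq:kappa}
\kappa\coloneqq\sup_{x\notin\Lambda}\frac{\dist(x,\Lambda)}{\norm{\lambda(x)_-}_2},
\end{equation}
and this paper is about the following questions.
\begin{quote}
How close can \eqref{eq:guess} come to being true without being true? Which numbers occur as $\kappa$ for a polynomial of degree $d$?
\end{quote}
One might expect to get values arbitrarily close to $1$ by perturbing the determinant. This turns out to be impossible. For $d\leq 2$ we always have $\kappa=1$, and for $d\geq3$ the set of values of $\kappa$ is exactly
\begin{equation}\label{eq:range}
\{1\}\cup\big[\kappa_d,\sqrt{d-1}\,\big],\qquad\text{where}\quad
\kappa_d^2\coloneqq1+\frac{1}{d+2\sqrt{\lfloor (d-1)^2/4\rfloor}}.
\end{equation}
We have $\kappa_d^2\geq1+1/(2d-1)$, with equality for odd $d$. For instance, if a quartic satisfies $\kappa\leq1.07$, then \eqref{eq:guess} is exact and the cone is symmetric. The quartic tested in \cite[Section~3.3]{NLT} gave a ratio of about $1.0727$ at one point, while $\kappa_4\approx1.0707$.

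Our contributions are the following.
\begin{itemize}
\item We prove that $\kappa<\kappa_d$ forces $p$ to be a product of powers of Euclidean Jordan determinants, see Theorem~\ref{thm:gap}. This yields a similar gap for the closed-form projection of \cite{NLT}, and a rigidity statement for spaces of matrices, see Corollaries~\ref{cor:proj} and \ref{cor:mat}.
\item We show that every value in \eqref{eq:range} occurs, so the gap is sharp in each degree, see Theorem~\ref{thm:range}.
\item For minimal polynomials of non-symmetric cones we prove that $\kappa^2\geq1+1/(d+2\sqrt{d-2})$, and we construct irreducible examples with $\kappa^2<1+1/(d-1)$, see Theorem~\ref{thm:minimal}. We also show that no gap depending only on the cone exists, see Proposition~\ref{prop:nogap}.
\end{itemize}

\subsection{Related works}
The norm induced by a hyperbolic polynomial is due to Bauschke, G\"uler, Lewis and Sendov \cite{BGLS01}. The number $\kappa$ is the best constant in an error bound. When $p$ is a product of linear forms it is a Hoffman constant, see, e.g., \cite{PVZ21}. Our first step, which expresses $\kappa$ through gradients, is an instance of a standard principle for convex error bounds \cite{AC04}.

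The closest earlier result is due to Wei \cite[Theorem~1.3]{Wei26}. It states that $\Lambda$ is self-dual for the induced inner product if and only if $p$ is a product of powers of Jordan determinants. Since \eqref{eq:guess} implies self-duality, this settles the case $\kappa=1$, and we claim no novelty for that case (Proposition~\ref{prop:exact}). For spaces of matrices, the corresponding link between positive projections and Jordan algebras is classical \cite{ES79,PP20}. These results assume an exact identity or inclusion. Theorem~\ref{thm:gap} reaches the same conclusion from an approximate hypothesis, with the best possible tolerance. It also differs from stability theorems such as Kitaev's for approximate $C^*$-algebras \cite{Ki24}, where the conclusion is that an exact structure lies nearby.

\paragraph{On determinantal representations}
We do not assume that $\Lambda$ is spectrahedral. This matters, as a non-spectrahedral hyperbolicity cone has been announced in \cite{OAI26}. Matrices enter the proof of the gap theorem only through the Helton--Vinnikov theorem, which we apply to two points at a time.

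\subsection{Outline of this work}
Section~\ref{sec:prelim} collects the tools we need. Section~\ref{sec:kappa} gives the basic properties of $\kappa$. The gap theorem is proved in Section~\ref{sec:gap}, and its sharpness is the subject of Section~\ref{sec:sharp}. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Throughout, $V$ is a finite-dimensional real vector space. We write $\Sym^d$ for the real symmetric $d\times d$ matrices with the Frobenius norm. For $t\in\R$ we set $t_\pm\coloneqq\max(\pm t,0)$. Scalar functions act on vectors entrywise and on symmetric matrices through the spectral decomposition. The function $\ind{\mu}$ equals $1$ at $\mu$ and $0$ elsewhere.

We will use the following fact twice \cite[Theorem~24.5]{Ro70}. Suppose that finite convex functions $\phi_j$ converge pointwise to a finite function $\phi$ and that $x_j\to x$. If $\phi_j$ is differentiable at $x_j$ and $\phi$ is differentiable at $x$, then $\nabla\phi_j(x_j)\to\nabla\phi(x)$.

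\subsection{Hyperbolic polynomials and matrix models}
A homogeneous polynomial $p$ on $V$ of degree $d\geq1$ is \emph{hyperbolic along $e$} if $p(e)\neq0$ and $t\mapsto p(x-te)$ is real-rooted for all $x\in V$. We always normalize so that $p(e)=1$. The roots $\lambda_1(x)\geq\dots\geq\lambda_d(x)=\lambda_{\min}(x)$ are the \emph{eigenvalues} of $x$, or its \emph{$p$-eigenvalues} when several polynomials are present. The number of zero eigenvalues is $\mult(x)$. The hyperbolicity cone is $\Lambda=\Lambda(p,e)\coloneqq\{x\mid\lambda_{\min}(x)\geq0\}$.

We assume that $p$ is \emph{complete}, i.e., $\lambda(x)=0$ only for $x=0$. Then $\norm{x}\coloneqq\norm{\lambda(x)}_2$ comes from an inner product $\ip{\cdot}{\cdot}$ \cite[Theorem~4.2]{BGLS01}. Distances, gradients, adjoints, the projection $P_\Lambda$ and the dual cone $\Lambda^*$ all refer to this inner product.

\begin{theorem}[{\cite{HV07,LPR05}}]\label{thm:HV}
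Let $q$ be hyperbolic along $e$ of degree $m$, with $q(e)=1$. For all $x,y\in V$ there are $X,Y\in\Sym^m$ such that
$q(t_0e+t_1x+t_2y)=\det(t_0I+t_1X+t_2Y)$ for all $t_0,t_1,t_2\in\R$.
\end{theorem}
We call $(X,Y)$ a \emph{$q$-model} of $(x,y)$, and just a \emph{model} if $q=p$. In a model we have $\ip{x}{y}=\tr(XY)$. The usual matrix inequalities then show that $\lambda$ is $1$-Lipschitz, that $\lambda_{\min}$ is concave and that $\Lambda\subseteq\Lambda^*$. Also, $\ip{x}{e}=\sum_i\lambda_i(x)$.

Write $p=\prod_jq_j^{k_j}$ with distinct irreducible $q_j$ satisfying $q_j(e)=1$, and let
\[
r\coloneqq\prod\nolimits_jq_j,\qquad \ell\coloneqq\deg r .
\]
The $q_j$ and $r$ are hyperbolic along $e$. The $r$-eigenvalues and the $p$-eigenvalues of a point differ only in their multiplicities. A \emph{block model} is a model obtained as the direct sum of $k_j$ copies of a $q_j$-model, over all $j$.

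\begin{definition}
A point $z\in\Lambda$ is \emph{smooth} if $0$ is a simple $r$-eigenvalue of $z$. We let $M(p)\coloneqq\{\mult(z)\mid z\text{ smooth}\}$. An \emph{atom} is a point whose $r$-eigenvalues are $(1,0,\dots,0)$.
\end{definition}
Since $r$ is square-free, the discriminant of $t\mapsto r(x-te)$ is a nonzero polynomial in $x$. So the points with distinct $r$-eigenvalues are dense, and $x-\lambda_{\min}(x)e$ is smooth for each such $x$.

\subsection{Functions of a point and conjugate vectors}
\begin{lemma}\label{lem:calc}
Let $x\in V$ and $f:\R\to\R$. There is a unique $f[x]\in V$ such that
\[
\ip{f[x]}{y}=\tr(f(X)Y)
\]
for every $y\in V$ and every model $(X,Y)$ of $(x,y)$. It is linear in $f$ and satisfies $\norm{f[x]}\leq\norm{f(\lambda(x))}_2$. If $f\geq0$, then $f[x]\in\Lambda^*$. If $f(t)=\alpha+\beta t$ at the eigenvalues of $x$, then $f[x]=\alpha e+\beta x$.
\end{lemma}
\begin{proof}
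By interpolation, it suffices to prove existence for $f(t)=t^j$. The power sum $\sum_i\lambda_i(\cdot)^{j+1}$ is a polynomial on $V$, and its derivative at $x$ along $y$ is $(j+1)\tr(X^jY)$. Hence $\tr(X^jY)$ is linear in $y$ and does not depend on the model. The other assertions follow directly from the defining identity.
\end{proof}
We write $x_\pm$ for $f[x]$ with $f(t)=t_\pm$, so that $x=x_+-x_-$. These two points need not belong to $\Lambda$. By restricting to lines and using models, we see that
\begin{equation}\label{eq:phi}
\phi(x)\coloneqq\tfrac12\norm{\lambda(x)_-}_2^2\quad\text{is convex and differentiable, with}\quad\nabla\phi(x)=-x_- .
\end{equation}
For $z$ in the boundary $\partial\Lambda$ we define $\nu(z)\coloneqq\ind{0}[z]$. This vector is conjugate to $z$, that is, $\nu(z)\in\Lambda^*$ and $\ip{\nu(z)}{z}=0$. Moreover, $\ip{\nu(z)}{e}=\mult(z)$.

\begin{lemma}\label{lem:smooth}
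Let $z$ be smooth, let $m=\mult(z)$ and let $q$ be the irreducible factor of $p$ that vanishes at $z$.
\begin{enumerate}[$(i)$]
\item $\lambda_{\min}$ is differentiable at $z$, with gradient $\nu(z)/m$.
\item $\ip{\nu(z)}{x}\geq0$ for all $x\in\Lambda(q,e)$.
\item If $y\in\Lambda^*$ and $\ip{y}{z}=0$, then $y=\ip{y}{e}\,\nu(z)/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Near $z$, the function $\lambda_{\min}$ is a simple $q$-eigenvalue and is not an eigenvalue for any other factor. So it is analytic and has constant multiplicity $m$. First-order perturbation in a model gives $(i)$. The smallest $q$-eigenvalue is concave and positively homogeneous, so it is bounded above by its linearization $\ip{\nu(z)/m}{\cdot}$ at $z$. This gives $(ii)$. For $y$ as in $(iii)$, we have $\ip{y}{x}\geq\ip{y}{e}\lambda_{\min}(x)$ for all $x$, with equality at $z$. Comparing gradients at $z$ gives the claim.
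\end{proof}

\subsection{Localizations}
Let $z\in\partial\Lambda$, where $z=0$ is allowed. The \emph{localization} $p_z$ \cite{ABG70} is the lowest-degree homogeneous part of $x\mapsto p(z+x)$, normalized so that $p_z(e)=1$. In a model $(Z,X)$ of $(z,x)$, the value $p_z(x)$ is the determinant of the compression of $X$ to $\ker Z$. Therefore $p_z$ is hyperbolic along $e$ of degree $m=\mult(z)$, and the vector $\lambda^z(x)$ of $p_z$-eigenvalues lists the eigenvalues of that compression. By first-order perturbation,
\begin{equation}\label{eq:blowup}
\lambda^z(x)=\lim_{s\downarrow0}s^{-1}\big(\lambda_{d-m+1}(z+sx),\dots,\lambda_d(z+sx)\big).
\end{equation}
The same statements hold for $r$ and $r_z$. The $r_z$-eigenvalues and the $p_z$-eigenvalues again differ only in their multiplicities, although $r_z$ need not be square-free.

The set $N_z\coloneqq\{x\mid\lambda^z(x)=0\}$ is the lineality space of $\Lambda(p_z,e)$, and both $p_z$ and $r_z$ are invariant under translation by it \cite{Ga59}. Let $\pi_z:V\to V_z\coloneqq V/N_z$ be the quotient map. We regard $p_z$ as a complete hyperbolic polynomial on $V_z$ along $\pi_ze$. It has its own cone $\Lambda_z$ and its own inner product. The description by compressions gives $\norm{\pi_zx}\leq\norm{x}$ and $\pi_z(\Lambda)\subseteq\Lambda_z$. The adjoint $\pi_z^*$ is injective, with range $N_z^\perp$.

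If $c$ is an atom, then its matrix in a model is an orthogonal projection, and in an $r$-model it has rank one. Hence
\begin{equation}\label{eq:atom}
\pi_cc=0,\qquad\pi_c^*\pi_ce=e-c,\qquad r(x+sc)=r(x)+s\,r_c(x).
\end{equation}

\subsection{Euclidean Jordan algebras}\label{sec:jordan}
We refer to \cite{FK94} for Euclidean Jordan algebras. We say that $p$ is of \emph{Jordan type} if $V$ has the structure of such an algebra, with unit $e$, and $p=\prod_j\det_j^{k_j}$. Here the $\det_j$ are the determinants of the simple ideals and the $k_j$ are positive integers. In this case the eigenvalues are the Jordan eigenvalues with repetitions, $\Lambda$ is the symmetric cone of squares, and $\ip{\cdot}{\cdot}$ is associative.

Let $g$ be a primitive idempotent of a Euclidean Jordan algebra $J$, and let $L_a$ denote multiplication by $a$. The Peirce decomposition $J=\R g\oplus J(g,\frac12)\oplus J(g,0)$ into eigenspaces of $L_g$ is orthogonal for every associative inner product. The determinant vanishes on $J(g,0)$. Every $b\in J(g,\frac12)$ is the velocity at $t=0$ of the curve of primitive idempotents $\exp(4t[L_b,L_g])g$.

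\section{The distance function and the constant $\kappa$}\label{sec:kappa}
It is convenient to replace $\kappa$ by
\[
\eta=\eta(p)\coloneqq1-\kappa^{-2}.
\]

\begin{proposition}[A gradient formula]\label{prop:slope}
We have $\kappa\geq1$, and $\eta$ is the smallest number such that
\begin{equation}\label{eq:test}
\norm{x_-}^2\geq(1-\eta)\norm{\lambda(x)_-}_2^2,\qquad\forall x\in V.
\end{equation}
If $\ell\leq2$, then $\kappa=1$. If $d\geq2$, then $\kappa\leq\sqrt{d-1}$.
\end{proposition}
\begin{proof}
In a model, $\rho(x)\coloneqq\norm{\lambda(x)_-}_2$ is the distance to the positive semidefinite cone. So $\rho$ is convex and $1$-Lipschitz, and it vanishes exactly on $\Lambda$. This gives $\kappa\geq1$. Outside $\Lambda$ we have $\nabla\rho(x)=-x_-/\rho(x)$ by \eqref{eq:phi}. Let $\sigma$ be the infimum of $\norm{\nabla\rho}$ outside $\Lambda$. We must show that $\sigma=1/\kappa$.

Convexity gives $\rho(x)\leq\norm{\nabla\rho(x)}\dist(x,\Lambda)$, so $\sigma\geq1/\kappa$. Conversely, let $0<\sigma'<\sigma$ and let $y$ minimize $\rho(\cdot)+\sigma'\norm{\cdot-x}$. Then $y\in\Lambda$, since otherwise $\norm{\nabla\rho(y)}\leq\sigma'$. Hence $\sigma'\dist(x,\Lambda)\leq\rho(x)$, and $\sigma\leq1/\kappa$ follows.

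If $\ell\leq2$, then $t_-$ agrees with an affine function at the eigenvalues of $x$. So $\norm{x_-}=\rho(x)$ and $\kappa=1$.

Finally, let $d\geq2$ and $x\notin\Lambda$, and put $s\coloneqq\lambda_1(x)$ and $\rho\coloneqq\rho(x)$. If $s\leq0$, then $x_-=-x$ has norm $\rho$. Otherwise, $v\coloneqq se-x$ has a zero eigenvalue, so $0<\norm{v}\leq\rho+s\sqrt{d-1}$. Thus
\[
\ip{x_-}{v}=\rho^2+s\norm{\lambda(x)_-}_1\geq\rho(\rho+s)\geq\rho\norm{v}/\sqrt{d-1},
\]
which gives $\norm{x_-}\geq\rho/\sqrt{d-1}$.
\end{proof}
For $z\in\partial\Lambda$ and small $s>0$ we have $(z-se)_-=s\,\nu(z)$. Therefore
\begin{equation}\label{eq:nu}
(1-\eta)\mult(z)\leq\norm{\nu(z)}^2\leq\mult(z).
\end{equation}
Suppose next that $p$ is the determinant on a real space $L$ of Hermitian matrices and that $e=I\in L$. The proof of Lemma~\ref{lem:calc} shows that $f[X]$ is the orthogonal projection of $f(X)$ onto $L$. In this case, Proposition~\ref{prop:slope} reads
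\begin{equation}\label{eq:matrix}
\eta=\sup\big\{\dist(X_+,L)^2/\norm{X_+}^2\ \big|\ X\in L,\ X_+\neq0\big\},
\end{equation}
where $X_+$ is the usual positive part of a matrix.

\begin{lemma}[Passing to a localization]\label{lem:local}
Let $z\in\partial\Lambda$. Then $\eta(p_z)\leq\eta$, and $\norm{\pi_z^*a}^2\geq(1-\eta)\norm{a}^2$ for all $a\in\Lambda_z$.
\end{lemma}
\begin{proof}
By \eqref{eq:test}, the convex functions $\phi_s(x)\coloneqq s^{-2}\phi(z+sx)$ satisfy $\norm{\nabla\phi_s}^2\geq2(1-\eta)\phi_s$. By \eqref{eq:blowup}, they converge to $\frac12\norm{\lambda^z(x)_-}_2^2$ as $s\downarrow0$. The gradient of the limit is $-\pi_z^*((\pi_zx)_-)$. Convergence of gradients gives
\[
\norm{\pi_z^*((\pi_zx)_-)}^2\geq(1-\eta)\norm{\lambda^z(x)_-}_2^2 .
\]
The first claim follows because $\pi_z^*$ is a contraction. For the second, take $\pi_zx=-a$.
\end{proof}

The next result is a consequence of \cite[Theorem~1.3]{Wei26}. We include a direct proof to keep the paper self-contained.
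\begin{proposition}[The exact case]\label{prop:exact}
$\kappa=1$ holds if and only if $p$ is of Jordan type.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\section{A gap theorem for the distance formula}\label{sec:gap}
Suppose that $\ell\geq3$. Then every $m\in M(p)$ satisfies $1\leq m\leq d-2$. We define
\[
\Theta(p)\coloneqq2+\max_{m\in M(p)}\big(\sqrt m+\sqrt{d-1-m}\,\big)^2,\qquad
\Theta_d\coloneqq d+1+2\sqrt{\lfloor(d-1)^2/4\rfloor}.
\]
We have $d+3\leq\Theta(p)\leq\Theta_d\leq2d$ and $1-\kappa_d^{-2}=1/\Theta_d$.

\begin{theorem}[Gap theorem]\label{thm:gap}
Let $p$ be a complete hyperbolic polynomial of degree $d$ that is not of Jordan type. Then $\ell\geq3$ and $\eta\geq1/\Theta(p)$. In particular, $\kappa\geq\kappa_d$.
\end{theorem}

That $\ell\geq3$ follows from Propositions~\ref{prop:slope} and \ref{prop:exact}. For the inequality we use induction on $d$, so it suffices to show that $\kappa=1$ under the following assumption.

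\begin{assumption}\label{asm}
We have $\ell\geq3$ and $\eta<1/\Theta(p)$, and Theorem~\ref{thm:gap} holds in all degrees smaller than $d$.
\end{assumption}
Assumption~\ref{asm} is in force in Sections~\ref{sec:issues} and \ref{sec:proof}. It implies that $\eta<1/d$ and $\eta<1/6$.

\subsection{Building a spectral decomposition}\label{sec:issues}
The plan is to imitate the variational proof of the spectral theorem. Given $x$, we look for an atom $c$ that maximizes $\ip{x}{c}$, split off a multiple of $c$ and handle the remainder in $V_c$. Four issues stand in the way.

\subsubsection*{Issue 1: Existence of atoms}
We first show that a smallest eigenvalue cannot split at a point where it is differentiable.

\begin{lemma}\label{lem:simple}
Let $z\in\partial\Lambda$ and suppose that the smallest $p_z$-eigenvalue $\lambda^z_{\min}$ is differentiable at $x\in V$. Then $\lambda^z_{\min}(x)$ is a simple $r_z$-eigenvalue of $x$, and its multiplicity $m$ in $\lambda^z(x)$ belongs to $M(p)$.
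\end{lemma}
\begin{proof}
Let $\omega\coloneqq\nabla\lambda^z_{\min}(x)$. In passing from $x$ to $x+s\omega$, each of the $m$ smallest entries of $\lambda^z$ grows by at least $s\norm{\omega}^2+o(s)$. As $\lambda^z$ is $1$-Lipschitz, we get $\norm{\omega}^2\leq1/m$.

Choose $s_j\downarrow0$ and $x_j\to x$ such that $y_j\coloneqq z+s_jx_j$ has distinct $r$-eigenvalues. By \eqref{eq:blowup} and Lipschitz continuity, the $\mult(z)$ smallest eigenvalues of $y_j/s_j$ converge to $\lambda^z(x)$ and the others tend to $+\infty$. The analogous statement holds for $r$. After passing to a subsequence, $\lambda_{\min}(y_j)$ has a constant multiplicity $m'\in M(p)$, and $m'\leq m$.

The concave functions $s_j^{-1}\lambda_{\min}(z+s_j\,\cdot)$ converge to $\lambda^z_{\min}$, so $\nabla\lambda_{\min}(y_j)\to\omega$. Lemma~\ref{lem:smooth}$(i)$ and \eqref{eq:nu} now give $\norm{\omega}^2\geq(1-\eta)/m'$. Hence $m'\geq(1-\eta)m>m-1$, and $m'=m$. So the $m$ eigenvalues of $y_j/s_j$ that converge to $\lambda^z_{\min}(x)$ are all equal. They account for exactly one $r$-eigenvalue, which proves the lemma.
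\end{proof}

The constant in Theorem~\ref{thm:gap} comes from the next lemma.

\begin{lemma}[Fixed points are idempotent]\label{lem:fixed}
Let $y\in V$ and suppose that $\mu\coloneqq\lambda_1(y)$ has multiplicity $m\in M(p)$. If $y=\ind{\mu}[y]$, then $\mu=1$ and the other eigenvalues of $y$ vanish.
\end{lemma}
\begin{proof}
We have $y=\nu(\mu e-y)$ and $\norm{y}^2=\ip{\ind{\mu}[y]}{y}=m\mu$. So $0<\mu\leq1$ by \eqref{eq:nu}. Let $f(t)\coloneqq\ind{\mu}(t)-t$ and $w\coloneqq f(\lambda(y))\in\R^d$. Then $f[y]=0$, and so $\sum_iw_i=\ip{f[y]}{e}=0$. We need to prove that $w=0$. Suppose that $w\neq0$.

Let $h$ be one of the two functions $(1-\mu)\ind{\mu}(t)$ and $t_-$, and let $u\coloneqq h(\lambda(y))$. By \eqref{eq:nu} or \eqref{eq:test}, and by Lemma~\ref{lem:calc},
\[
(1-\eta)\norm{u}_2^2\leq\norm{h[y]}^2=\norm{(h-sf)[y]}^2\leq\norm{u-sw}_2^2,\qquad\forall s\in\R.
\]
The vector $u$ agrees with $w$ on its support, so $u^\top w=\norm{u}_2^2$. Minimizing over $s$ gives $\norm{u}_2^2\leq\eta\norm{w}_2^2$.

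The two choices of $u$ have disjoint supports and add up to $w_+$. Hence $\norm{w_+}_2^2\leq2\eta\norm{w}_2^2$. Since $w$ has a negative entry, these supports have at most $m$ and $d-1-m$ elements, respectively. Therefore
\[
\norm{w_-}_2\leq\norm{w_-}_1=\norm{w_+}_1\leq\big(\sqrt m+\sqrt{d-1-m}\,\big)\sqrt\eta\,\norm{w}_2 .
\]
Together these bounds give $\norm{w}_2^2\leq\eta\,\Theta(p)\norm{w}_2^2$, contradicting Assumption~\ref{asm}.
\end{proof}

\begin{corollary}\label{cor:exists}
There is at least one atom.
\end{corollary}
\begin{proof}
Let $x$ maximize $\lambda_1$ on the unit sphere, with value $\mu>0$. The convex function $\lambda_1$ is bounded above by $\mu\norm{\cdot}$, with equality at $x$. So it is differentiable at $x$, with gradient $\mu x$. Lemma~\ref{lem:simple}, applied with $z=0$ at the point $-x$, shows that $\mu e-x$ is smooth. By Lemma~\ref{lem:smooth}$(i)$, the vector $y\coloneqq\nu(\mu e-x)=\ind{\mu}[x]$ is a positive multiple of $x$. Thus Lemma~\ref{lem:fixed} applies to $y$. As the largest $r$-eigenvalue of $y$ is simple, $y$ is an atom.
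\end{proof}

\subsubsection*{Issue 2: The localization at an atom}
\begin{lemma}\label{lem:Vc}
Let $c$ be an atom.
\begin{enumerate}[$(i)$]
\item $p_c$ is of Jordan type. The algebra $V_c$ has rank $\ell-1$ and its determinant is $r_c$.
\item If $y\in N_c^\perp$ and $\alpha_\pm\coloneqq\norm{\lambda^c(y)_\pm}_2$, then $\norm{y}^2-\norm{\pi_cy}^2\leq\frac14(\alpha_++\alpha_-)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ Suppose that $p_c$ is not of Jordan type. Its degree is less than $d$, so $\eta(p_c)\geq1/\Theta(p_c)$ by induction. Lemma~\ref{lem:smooth}$(i)$ for $p_c$ and Lemma~\ref{lem:simple} give $M(p_c)\subseteq M(p)$, so $\Theta(p_c)\leq\Theta(p)$. Then $\eta(p_c)>\eta$, contradicting Lemma~\ref{lem:local}.

Let $g\in V_c$ be a primitive idempotent. The smallest Jordan eigenvalue is simple at $-g$, hence differentiable there. By Lemma~\ref{lem:simple}, the $r_c$-eigenvalues of $g$ are $(1,0,\dots,0)$. The sum of the $r_c$-eigenvalues is a linear function whose value at the unit is $\deg r_c=\ell-1$. So a Jordan frame has $\ell-1$ elements. A generic element of $V_c$ therefore has $\ell-1$ distinct Jordan eigenvalues, and each of them is an $r_c$-eigenvalue. Thus $r_c$ is the determinant.

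$(ii)$ The operator $E\coloneqq I-\pi_c\pi_c^*$ on $V_c$ is positive semidefinite. By Lemma~\ref{lem:local}, $\ip{Ea}{a}\leq\frac16\norm{a}^2$ for $a\in\Lambda_c$. For arbitrary $a$, the Jordan spectral decomposition and the triangle inequality for $\norm{E^{1/2}\cdot}$ give
\[
\ip{Ea}{a}\leq\tfrac16\big(\norm{\lambda(a)_+}_2+\norm{\lambda(a)_-}_2\big)^2\leq\tfrac13\norm{a}^2 .
\]
Now take $a=\pi_cy$. As $y$ is in the range of $\pi_c^*$, we have $y=\pi_c^*(I-E)^{-1}a$. Hence
\[
\norm{y}^2-\norm{a}^2=\ip{E(I-E)^{-1}a}{a}\leq\tfrac32\ip{Ea}{a}\leq\tfrac14(\alpha_++\alpha_-)^2.\qedhere
\]
\end{proof}

\subsubsection*{Issue 3: Lifting idempotents}
To transfer information from $V_c$ back to $V$, we need the cone $\pi_c(\Lambda)$ to be closed. This can fail for general hyperbolicity cones. We prove it by showing that certain normals to $\Lambda$ cannot turn too far away from $c$.

\begin{proposition}[Lifting]\label{prop:lift}
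Let $c$ be an atom. Then $\pi_c(\Lambda)=\Lambda_c$, and every primitive idempotent of $V_c$ is the image of a positive multiple of an atom.
\end{proposition}
\begin{proof}
Write $\pi=\pi_c$. Let $q$ be the irreducible factor of $p$ for which $1$ is a $q$-eigenvalue of $c$, and let $k$ be its exponent. Then $k=\ip{c}{e}=\norm{c}^2$.

If $\pi x\in\inter\Lambda_c$, a Schur complement in a model of $(c,x)$ shows that $x+sc\in\inter\Lambda$ for large $s$. Hence $\pi(\inter\Lambda)=\inter\Lambda_c$. For $a\in\inter\Lambda_c$, define
\[
\tau(a)\coloneqq\min\{\ip{c}{z}\mid z\in\Lambda,\ \pi z=a\}.
\]
The minimum is attained because, by \eqref{eq:atom}, every $z\in\Lambda$ satisfies
\begin{equation}\label{eq:bounded}
\norm{z}\leq\ip{e}{z}=\ip{c}{z}+\ip{\pi e}{\pi z}.
\end{equation}
The function $\tau$ is convex, nonnegative and positively homogeneous. Taking $z=e-c$ shows that $\tau(\pi e)=0$.

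\smallskip\noindent\fbox{Step 1: $\tau$ is continuously differentiable.}
Fix $a$ and a minimizer $z$, and let $b\in\partial\tau(a)$. By homogeneity, $\ip{b}{\cdot}\leq\tau$, with equality at $a$. So $u\coloneqq c-\pi^*b$ belongs to $\Lambda^*$ and $\ip{u}{z}=0$. Since $\ip{u}{c}=k$, we have $u\neq0$ and $z\in\partial\Lambda$.

In a block model $(C,Z)$ of $(c,z)$, the matrix $Z$ is positive definite on $\ker C$. So its $q$-block has corank one and the blocks of the other factors are nonsingular. Thus $z$ is smooth, $q(z)=0$ and $\mult(z)=k$. By Lemma~\ref{lem:smooth}$(iii)$,
\begin{equation}\label{eq:gamma}
c-\pi^*b=\gamma\,\nu(z),\qquad\text{where }\gamma=1-\ip{b}{\pi e}/k .
\end{equation}
Pairing with $c$ gives $\gamma\ip{\nu(z)}{c}=k$. So $z$ determines $\gamma$, and hence $b$. A convex function with a unique subgradient at each point of an open set is $C^1$ there. In particular, $\gamma=\gamma(a)$ is continuous. Since $\pi e$ minimizes $\tau$, we have $\gamma(\pi e)=1$.

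\smallskip\noindent\fbox{Step 2: $\gamma$ never equals $3/2$.}
Suppose that it does, and let $\nu=\nu(z)$ be as in \eqref{eq:gamma}. Then $\nu=\frac23c+y$ with $y\in N_c^\perp$. In particular $\ip{c}{y}=0$, and
\begin{equation}\label{eq:pairings}
\ip{\nu}{c}=\tfrac23k,\qquad\ip{\nu}{e-c}=\tfrac13k,\qquad\ip{\nu}{y}=\norm{y}^2 .
\end{equation}
Take a block model of $(c,y)$. In a suitable orthonormal basis, its $q$-block is
\[
C_q=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad Y_q=\begin{pmatrix}0&w^\top\\w&A\end{pmatrix}.
\]
This block occurs $k$ times, and the matrix of $c$ vanishes on the other blocks. Let $\alpha_\pm\coloneqq\norm{\lambda^c(y)_\pm}_2$ and $\beta\coloneqq\sqrt{2k}\,\norm{w}_2$. Then
\[
\norm{y}^2=\alpha_+^2+\alpha_-^2+\beta^2,\qquad\sqrt k\,A\preceq\alpha_+I,\qquad2\beta\leq\alpha_++\alpha_-,
\]
where the last inequality is Lemma~\ref{lem:Vc}$(ii)$. From the elementary bound
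$2\xi_0w^\top\xi\leq\norm{w}_2\big(\xi_0^2/\sqrt2+\sqrt2\norm{\xi}_2^2\big)$ we obtain
\[
\sqrt k\,Y_q\preceq\tfrac\beta2C_q+(\alpha_++\beta)(I-C_q).
\]
That is, $\frac\beta2c+(\alpha_++\beta)(e-c)-\sqrt k\,y\in\Lambda(q,e)$. We pair this vector with $\nu$, using Lemma~\ref{lem:smooth}$(ii)$ and \eqref{eq:pairings}, and then apply the Cauchy--Schwarz inequality:
\[
\frac{3}{\sqrt k}\norm{y}^2\leq\alpha_++2\beta\leq\tfrac32\alpha_++\tfrac12\alpha_-+\beta\leq\sqrt{7/2}\,\norm{y}.
\]
So $\norm{y}^2\leq\frac7{18}k$ and $\norm{\nu}^2\leq\frac49k+\frac7{18}k=\frac56k$. This contradicts \eqref{eq:nu}, because $\eta<1/6$.

\smallskip\noindent\fbox{Step 3: Conclusion.}
As $\inter\Lambda_c$ is connected, $\gamma<3/2$ everywhere. Equivalently, $\ip{\nabla\tau}{\pi e}>-k/2$. For $a\in\Lambda_c$ and $0<s\leq1$, it follows that
\[
\tau(a+s\pi e)\leq\tau(a+\pi e)+k/2 .
\]
By \eqref{eq:bounded}, the corresponding minimizers stay bounded as $s\downarrow0$. A limit point $z$ satisfies $z\in\Lambda$ and $\pi z=a$.

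Now let $a$ be a primitive idempotent and take an $r$-model $(C,Z)$ of $(c,z)$. By Lemma~\ref{lem:Vc}$(i)$, the compression of $Z\succeq0$ to the hyperplane $\ker C$ has rank one. If $s$ is the generalized Schur complement of this compression in $Z$, then $Z-sC$ is positive semidefinite of rank one. So $z-sc$ is a positive multiple of an atom, and its image is $a$.
\end{proof}

\subsubsection*{Issue 4: Maximizers as eigenvectors}
We will optimize over the set
\[
\Q\coloneqq\{\pi_c^*g\mid c\text{ is an atom and }g\text{ is a primitive idempotent of }V_c\}.
\]
We say that $z\in\Lambda$ is \emph{split} if it is smooth and is a sum of positive multiples of atoms.

\begin{lemma}\label{lem:Q}
The following items hold.
\begin{enumerate}[$(i)$]
\item $\Q$ is nonempty and compact.
\item Let $c$ be an atom and suppose that $z-sc\in\Lambda$ for some $s>0$. Then $z$ is smooth if and only if $0$ is a simple Jordan eigenvalue of $\pi_cz$. In that case $\nu(z)=\pi_c^*g$, where $g$ is the primitive idempotent of that eigenvalue.
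\item Every element of $\Q$ equals $\nu(z)$ for some split $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ The atoms form a compact set, which is nonempty by Corollary~\ref{cor:exists}. On this set the integer $\mult(c)=d-\ip{c}{e}$ is locally constant. So $p_c$, $r_c$ and the operator $\pi_c^*\pi_c$ depend continuously on $c$. By Lemma~\ref{lem:Vc}$(ii)$, each primitive idempotent $g$ of $V_c$ equals $\pi_cx$ for some $x$ with $\norm{x}^2\leq\frac32\norm{g}^2\leq\frac32d$. Consider the pairs $(c,x)$ such that $c$ is an atom, $\norm{x}^2\leq\frac32d$ and the $r_c$-eigenvalues of $x$ are $(1,0,\dots,0)$. They form a compact set, and $\Q$ is its image under $(c,x)\mapsto\pi_c^*\pi_cx$.

$(ii)$ In a model or an $r$-model $(C,Z)$ of $(c,z)$, we have $Z\succeq sC$. So $\ker Z\subseteq\ker C$, and $Z$ has the same kernel as its compression to $\ker C$. In view of Lemma~\ref{lem:Vc}$(i)$, this proves the equivalence. It also gives $\ip{\pi_c^*g}{e}=\ip{g}{\pi_ce}=\mult(z)$. Since $\pi_c^*g\in\Lambda^*$ and $\ip{\pi_c^*g}{z}=0$, Lemma~\ref{lem:smooth}$(iii)$ yields $\pi_c^*g=\nu(z)$.

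$(iii)$ Given $c$ and $g$, extend $g$ to a Jordan frame $g,g_2,\dots,g_{\ell-1}$ of $V_c$. By Proposition~\ref{prop:lift}, $g_i=\pi_cz_i$ for a positive multiple $z_i$ of an atom. Now apply $(ii)$ to $z\coloneqq c+\sum_iz_i$, for which $\pi_cz=\pi_ce-g$.
\end{proof}

\begin{proposition}[A commutation principle]\label{prop:commute}
Let $\psi:V\to\R$ be differentiable, and let $z$ be split. Suppose that $y\coloneqq\nu(z)$ maximizes $\psi$ over $\Q$. Then, for every model $(Z,U)$ of $(z,\nabla\psi(y))$, there is $\mu\in\R$ such that $U\xi=\mu\xi$ for all $\xi\in\ker Z$.
\end{proposition}
\begin{proof}
Choose $\mu$ such that $v\coloneqq\nabla\psi(y)-\mu e$ is orthogonal to $y$. Write $z=\sum_is_ic_i$ with atoms $c_i$ and $s_i>0$.

Let $c$ be one of the $c_i$. By Lemma~\ref{lem:Q}$(ii)$, we have $y=\pi_c^*g$ with $g$ primitive and $\pi_cz\in V_c(g,0)$. The idempotent $g$ maximizes $\psi\circ\pi_c^*$ among the primitive idempotents of $V_c$. By Section~\ref{sec:jordan}, $\pi_c\nabla\psi(y)$ is then orthogonal to $V_c(g,\frac12)$. The unit $\pi_ce$ is also orthogonal to this space, and $\ip{\pi_cv}{g}=\ip{v}{y}=0$. Hence $\pi_cv\in V_c(g,0)$. Since $r_c$ is the determinant of $V_c$, we conclude that $r_c(sz+tv)=0$ for all $s,t\in\R$.

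By \eqref{eq:atom}, $\frac{\partial}{\partial s}r(sz+tv)=\sum_is_ir_{c_i}(sz+tv)=0$. Therefore
\[
r(z+tv)=r(tv)=t^\ell r(v).
\]
As $z$ is smooth and $\ell\geq3$, this gives $\lambda_{\min}(z+tv)=O(|t|^3)$. With $W\coloneqq U-\mu I$, we thus have $Z+tW\succeq-O(|t|^3)I$. Testing this inequality on $\xi+t\zeta$, where $\xi\in\ker Z$ and $\zeta\in\R^d$, gives
\[
t\,\xi^\top W\xi+t^2\big(\zeta^\top Z\zeta+2\zeta^\top W\xi\big)\geq-O(|t|^3).
\]
Both signs of $t$ are allowed, so $\xi^\top W\xi=0$ and $\zeta^\top Z\zeta+2\zeta^\top W\xi\geq0$ for all $\zeta$. This forces $W\xi=0$.
\end{proof}

\subsection{Proof of the gap theorem}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We apply Proposition~\ref{prop:commute} twice.

\smallskip\noindent\fbox{Step 1: $\pi_c^*$ is an isometry for every atom $c$.}
Let $\psi(y)\coloneqq\ip{e}{y}-\norm{y}^2$. For a primitive idempotent $g\in V_c$ we have $\ip{\pi_ce}{g}=\norm{g}^2$, so
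\begin{equation}\label{eq:defect}
\psi(\pi_c^*g)=\ip{(I-\pi_c\pi_c^*)g}{g}\geq0 .
\end{equation}
By Lemma~\ref{lem:Q}, $\psi$ has a maximizer $y$ on $\Q$, and $y=\nu(z)$ for a split $z$. Let $m\coloneqq\mult(z)\in M(p)$ and let $(Z,Y)$ be a model of $(z,y)$. Since $\nabla\psi(y)=e-2y$, Proposition~\ref{prop:commute} shows that $Y$ acts on $\ker Z$ as a scalar $\mu$. We have $m\mu=\ip{\nu(z)}{y}=\norm{y}^2$, so $1-\eta\leq\mu\leq1$ by \eqref{eq:nu}. The squares of the remaining $d-m$ eigenvalues of $Y$ add up to
\[
\norm{y}^2-m\mu^2=m\mu(1-\mu)\leq m\eta\mu<\mu^2,
\]
because $(m+1)\eta\leq d\eta<1$. So $\mu=\lambda_1(y)$, and its eigenspace is exactly $\ker Z$.

It follows that $\ind{\mu}[y]\in\Lambda^*$ is orthogonal to $z$ and has inner product $m$ with $e$. By Lemma~\ref{lem:smooth}$(iii)$, $\ind{\mu}[y]=\nu(z)=y$. Lemma~\ref{lem:fixed} gives $\mu=1$, and so $\psi(y)=m-m\mu=0$. Thus \eqref{eq:defect} vanishes for all $c$ and $g$. The operator $I-\pi_c\pi_c^*$ is positive semidefinite and the primitive idempotents span $V_c$. Hence $\pi_c\pi_c^*=I$.

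\smallskip\noindent\fbox{Step 2: The distance formula.}
Let $c$ be an atom. By Step~1, $y$ belongs to the range of $\pi_c^*$ if and only if $\norm{\pi_cy}=\norm{y}$. In a block model $(C,Y)$ of $(c,y)$, this says that $YC=0$. Consequently, the eigenvalues of $sc+\pi_c^*a$ are those of $a$ together with $s$, repeated $\norm{c}^2$ times. Likewise, its $r$-eigenvalues are the Jordan eigenvalues of $a$ together with one copy of $s$. In particular, every element of $\Q$ is an atom. Decomposing $\pi_ce$ into a Jordan frame, we also see that $e-c=\pi_c^*\pi_ce$ is split. By Lemma~\ref{lem:calc}, $\nu(e-c)=c$.

Given $x\in V$, let $c$ maximize $\ip{x}{\cdot}$ over $\Q$, and let $(C,X)$ be a block model of $(c,x)$. Proposition~\ref{prop:commute} with $z=e-c$ gives $XC=\mu C$ for some $\mu\in\R$. So $x=\mu c+\pi_c^*a$ for some $a\in V_c$. Let $a'$ be obtained by deleting the negative terms in the Jordan spectral decomposition of $a$. Then $x'\coloneqq\mu_+c+\pi_c^*a'$ belongs to $\Lambda$, and
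\[
\norm{x-x'}^2=\mu_-^2\norm{c}^2+\norm{\lambda(a)_-}_2^2=\norm{\lambda(x)_-}_2^2 .
\]
Therefore $\kappa=1$.
\end{proof}

\subsection{Consequences for the projection operator and for matrices}
We now drop Assumption~\ref{asm}. The map $x\mapsto x_+$ is the gradient of $\frac12\norm{\lambda(x)_+}_2^2$. This is the closed-form expression that equals $P_\Lambda$ under the hypotheses of \cite[Section~3.2]{NLT}.

\begin{corollary}\label{cor:proj}
Every complete hyperbolic polynomial satisfies
\[
1-\kappa^{-1}\leq\sup_{x\notin\Lambda}\frac{\norm{x_+-P_\Lambda(x)}}{\dist(x,\Lambda)}\leq\sqrt{1-\kappa^{-2}} .
\]
The supremum is $0$ if $p$ is of Jordan type, and is larger than $1/(4d)$ otherwise.
\end{corollary}
\begin{proof}
Let $y\coloneqq P_\Lambda(x)$ and $\rho\coloneqq\norm{\lambda(x)_-}_2$. We have $x_+-y=(x-y)+x_-$, with $\norm{x_-}\leq\rho$ and $\ip{x_-}{x-y}\leq\ip{x_-}{x}=-\rho^2$. Hence
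\[
\norm{x-y}-\rho\leq\norm{x_+-y}\leq\sqrt{\norm{x-y}^2-\rho^2},
\]
which gives both bounds. If $p$ is not of Jordan type, then $1-\kappa^{-1}=1-\sqrt{1-\eta}>\eta/2\geq1/(4d)$ by Theorem~\ref{thm:gap}.
\end{proof}

\begin{corollary}\label{cor:mat}
Let $L$ be a real space of $d\times d$ Hermitian matrices with $I\in L$, and let $0\leq\varepsilon<1/\sqrt{2d}$. If $\dist(X_+,L)\leq\varepsilon\norm{X_+}$ for all $X\in L$, then $X^2\in L$ for all $X\in L$.
\end{corollary}
\begin{proof}
By \eqref{eq:matrix} and Theorem~\ref{thm:gap}, we have $\eta=0$. So $(X-sI)_+\in L$ for all $s\in\R$, and $X^2$ is a linear combination of these matrices.
\end{proof}

\section{Sharpness and examples}\label{sec:sharp}
All the examples in this section are determinants on spaces of matrices, so we compute $\eta$ by means of \eqref{eq:matrix}.

\subsection{The values of $\kappa$ in each degree}
\begin{theorem}\label{thm:range}
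For $d\geq3$, the set of values of $\kappa$ over all complete hyperbolic polynomials of degree $d$ is $\{1\}\cup[\kappa_d,\sqrt{d-1}]$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:slope}, Proposition~\ref{prop:exact} and Theorem~\ref{thm:gap} exclude all other values, and $x_1\cdots x_d$ has $\kappa=1$. It remains to realize every $\eta\in[1/\Theta_d,(d-2)/(d-1)]$.

Let $a,b,j$ be positive integers with sum $d$. For $0<\theta<1$, put $\bar\theta\coloneqq1-\theta$ and consider
\begin{equation}\label{eq:family}
p(x)=x_1^ax_2^b(\theta x_1+\bar\theta x_2)^j,\qquad e=(1,1).
\end{equation}
Here $L$ consists of the matrices $X=x_1I_a\oplus x_2I_b\oplus(\theta x_1+\bar\theta x_2)I_j$. The squared distance from $u_1I_a\oplus u_2I_b\oplus u_3I_j$ to $L$ is
\[
(\theta u_1+\bar\theta u_2-u_3)^2/S,\qquad\text{where } S\coloneqq\theta^2/a+\bar\theta^2/b+1/j .
\]
If $x_1x_2\geq0$, then $X_+\in L$. If $x_1>0>x_2$, then $X_+$ has $u_1=x_1$, $u_2=0$ and $0\leq u_3\leq\theta x_1$. The ratio in \eqref{eq:matrix} is then largest when $u_3=0$. The remaining case is symmetric, so
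\[
\eta=\max(\theta^2/a,\bar\theta^2/b)/S .
\]
This is continuous in $\theta$. Evaluating it where $\theta^2/a=\bar\theta^2/b$, and letting $\theta$ tend to $0$ and to $1$, we find that it takes every value in
\[
\Big[\frac{1}{2+(\sqrt a+\sqrt b)^2/j},\ \frac{j}{j+\min(a,b)}\Big).
\]
Take $(a,b,j)$ equal to $(\lfloor\frac{d-1}2\rfloor,\lceil\frac{d-1}2\rceil,1)$, then to $(1,d-2,1)$, then to $(1,1,d-2)$. The first interval contains $[1/\Theta_d,1/d]$, the second contains $[1/d,1/2)$ and the third contains $[1/2,(d-2)/(d-1))$.

For the right endpoint, let $L$ consist of the matrices
$\left(\begin{smallmatrix}x_1&x_3\\x_3&x_2\end{smallmatrix}\right)\oplus x_2I_{d-2}$, and take $x=(-1,0,s)$. As $s\downarrow0$, the matrix $X_+/\norm{X_+}$ tends to $\diag(0,1,0,\dots,0)$. The squared distance from this limit to $L$ is $(d-2)/(d-1)$.
\end{proof}
As $\theta\to1$, the polynomial \eqref{eq:family} tends to one of Jordan type, while $\eta$ tends to $j/(j+a)$. So $\kappa$ is discontinuous, which explains why small perturbations do not produce values close to $1$.

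\subsection{Minimal polynomials of non-symmetric cones}
The polynomials \eqref{eq:family} are redundant descriptions of $\R^2_+$. Following \cite[Section~3.3]{NLT}, we now exclude redundancy. Every hyperbolicity cone has a \emph{minimal} polynomial, which divides all the other hyperbolic polynomials that define it \cite[Lemma~2.1]{HV07}. A minimal polynomial is square-free, and an irreducible one is minimal.

We will use the following observation: \emph{if $p$ is irreducible and $\kappa>1$, then $\Lambda$ is not symmetric}. Indeed, a symmetric $\Lambda$ is the cone of squares of a Euclidean Jordan algebra with unit $e$. Then $p$ divides the determinant, whose irreducible factors are the determinants of the simple ideals. By completeness there is only one such ideal, so $p$ is of Jordan type.

\begin{theorem}\label{thm:minimal}
For $d\geq3$, let $\hat\kappa_d$ be the infimum of $\kappa$ over all complete minimal polynomials of degree $d$ whose cone is not symmetric. Then
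\[
1+\frac1{d+2\sqrt{d-2}}\leq\hat\kappa_d^2<1+\frac1{d-1}.
\]
For $d=3$ the lower bound $6/5$ is attained.
\end{theorem}
\begin{proof}
A square-free $p$ has $M(p)=\{1\}$, so $\Theta(p)=d+1+2\sqrt{d-2}$. The lower bound follows from Theorem~\ref{thm:gap}.

\smallskip\noindent\fbox{Upper bound.}
Let $m\coloneqq d-1$ and let $u$ be the first unit vector of $\R^m$. For $X\in\Sym^m$, define
\[
A_\delta(X)\coloneqq\begin{pmatrix}X&\delta X_{12}u\\ \delta X_{12}u^\top&\tr(X)/m\end{pmatrix}.
\]
Let $L_\delta$ be the range of $A_\delta$, and let $p_\delta\coloneqq\det A_\delta$ and $e\coloneqq I$. For $\delta\neq0$ the polynomial $p_\delta$ is irreducible, see Appendix~\ref{app:irr}. So it suffices to show that $0<\eta(p_\delta)<1/d$ for small $\delta$.

For $Y=Y_0\oplus y$ with $Y_0\in\Sym^m$, we have $\dist(Y,L_0)^2=(\tr Y_0-my)^2/(m(m+1))$. Hence
\begin{equation}\label{eq:L0}
\dist(Y,L_0)^2\leq\frac{m-1}{m(m+1)}\norm{Y}^2
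\end{equation}
whenever $Y_0\succeq0$ is singular and $0\leq my\leq\tr Y_0$. In particular, \eqref{eq:L0} holds for every $Y=A_0(X)_+$, since either these conditions are met or $Y\in L_0$.

Let $\delta_i\to0$ and $X_i\to X\neq0$, and suppose that $A_{\delta_i}(X_i)_+$ is nonzero and converges to $Y$ after normalization. If $A_0(X)_+\neq0$, then $Y$ is a multiple of it. Otherwise $X\preceq0$, and the identity $B_+B_-=0$ for symmetric matrices $B$ gives $YA_0(X)=0$ in the limit. As $\tr X<0$, this means that $Y=Y_0\oplus0$ with $Y_0\succeq0$ singular. In both cases $Y$ satisfies \eqref{eq:L0}. Since $L_{\delta_i}\to L_0$, compactness yields
\[
\limsup_{\delta\to0}\eta(p_\delta)\leq\frac{m-1}{m(m+1)}<\frac1d .
\]
On the other hand, $A_0(X)_+\notin L_0$ for a fixed traceless $X\neq0$. By continuity, $\eta(p_\delta)>0$ for small $\delta$.

\smallskip\noindent\fbox{The case $d=3$.}
Let $W\coloneqq\diag(1,1,-2)$ and $L\coloneqq W^\perp\subseteq\Sym^3$. On the matrices with constant diagonal, the determinant is $t^3-t(x^2+y^2+z^2)+2xyz$. This cubic has no linear factor, so the determinant on $L$ is irreducible.

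For $X\in L$, let $\sigma\coloneqq\tr(X_+W)=\tr(X_-W)$, so that $\dist(X_+,L)^2=\sigma^2/6$. If $\sigma\neq0$, there is a unit vector $\xi$ in the range of $X_-$ such that $\xi^\top W\xi$ has the sign of $\sigma$. We have $X_+\xi=0$, and the compression of $W$ to $\xi^\perp$ has eigenvalues $1$ and $-1-\xi^\top W\xi$. The latter is negative if $\sigma>0$, and is larger than $-1$ if $\sigma<0$. In both cases $|\sigma|\leq\norm{X_+}$. Equality holds for $X=\diag(1,-1,0)$, so $\eta=1/6$.
\end{proof}

\subsection{Limitations and further discussion}
By Theorem~\ref{thm:minimal}, the gap must shrink with the degree even for irreducible polynomials. One could still hope that a \emph{fixed} non-symmetric cone keeps $\kappa$ away from $1$ for all choices of $p$ and $e$. This is not the case.

\begin{proposition}\label{prop:nogap}
The cone $K\coloneqq\{x\in\R^3_+\mid x_2(x_1+x_3)\geq(x_1-x_3)^2\}$ is not symmetric, but the infimum of $\kappa$ over all $(p,e)$ with $\Lambda(p,e)=K$ is $1$.
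\end{proposition}
\begin{proof}
See Appendix~\ref{app:nogap}.
\end{proof}

\section{Conclusion}\label{sec:conc}
We asked how accurate the eigenvalue formula \eqref{eq:guess} can be when it is not exact. Theorems~\ref{thm:gap} and \ref{thm:range} answer this in every degree. Outside the Jordan case, the formula must lose a factor of at least $\kappa_d\approx1+1/(4d)$ in the worst case, and every factor between $\kappa_d$ and $\sqrt{d-1}$ occurs.

Two points remain open. First, for $d\geq4$ we have determined the gap for minimal polynomials only to first order in $1/d$. Second, the examples of Section~\ref{sec:sharp} with $\kappa$ close to $1$ all define small deformations of symmetric cones. We do not know whether $\kappa\leq1+\varepsilon$ forces $\Lambda$ to be close to a symmetric cone, with a bound that is independent of the degree and the dimension.

\appendix
\section{Omitted proofs}
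\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}
If $p$ is of Jordan type, deleting the negative terms in the spectral decomposition of $x$ gives a point of $\Lambda$ at distance $\norm{\lambda(x)_-}_2$ from $x$. So $\kappa=1$.

Conversely, suppose that $\eta=0$ and fix $x$. The quadratic form $f\mapsto\norm{f(\lambda(x))}_2^2-\norm{f[x]}^2$ is nonnegative. By \eqref{eq:test}, it vanishes on the functions $t\mapsto(t-s)_-$ for $s\in\R$. These span all functions on the eigenvalues of $x$, so the form is zero. In a model $(X,Y)$ of $(x,f[x])$, we get
\[
\norm{Y-f(X)}^2=\norm{f(\lambda(x))}_2^2-\norm{f[x]}^2=0 .
\]
So the eigenvalues of $f[x]$ are the numbers $f(\lambda_i(x))$.

Let $T$ be the symmetric trilinear form with $T(x,x,x)=\sum_i\lambda_i(x)^3$. As in \cite{Wei26}, define a commutative product by $\ip{x\circ y}{v}=T(x,y,v)$. The operators $L_x$ are self-adjoint, and $x\circ x$ is $h[x]$ for $h(t)=t^2$. Put $y=f[x]$ and $v=(f^2)[x]$. Differentiating $\sum_i\lambda_i(y+sv)^3$ at $s=0$ gives
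\[
\ip{y\circ y}{v}=\sum\nolimits_if(\lambda_i(x))^4=\norm{y\circ y}^2=\norm{v}^2 .
\]
Hence $y\circ y=v$. By polarization, $f\mapsto f[x]$ is an algebra homomorphism. In particular, $e$ is a unit and $x^2\circ x^2=x\circ(x\circ x^2)$. Differentiating this identity gives
\[
4L_{x^2}L_x=L_{x^3}+L_xL_{x^2}+2L_x^3 .
\]
Subtracting the adjoint identity yields $[L_{x^2},L_x]=0$. So $V$ is a Euclidean Jordan algebra.

Let $x=\sum_i\mu_ig_i$, with a Jordan frame $(g_i)$ and distinct $\mu_i$. For a polynomial $f$ we have $f[x]=\sum_if(\mu_i)g_i$, and therefore $\norm{f(\lambda(x))}_2^2=\sum_if(\mu_i)^2\norm{g_i}^2$. So the eigenvalues of $x$ are the $\mu_i$, with multiplicities $\norm{g_i}^2$. On each simple ideal, an associative inner product is a multiple $k_j$ of the trace form \cite[Proposition~III.4.1]{FK94}. Thus the $k_j$ are positive integers, and $p=\prod_j\det_j^{k_j}$ holds on a dense set, hence everywhere. \qed

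\subsection{Irreducibility of $p_\delta$}\label{app:irr}
Let $D$ be the minor of $X$ obtained by deleting the first row and column. Write $\det X=X_{11}D-R$ and $\tr X=X_{11}+\sigma$, where $R$ and $\sigma$ do not involve $X_{11}$. Then
\[
m\,p_\delta=DX_{11}^2+(\sigma D-R)X_{11}-\sigma R-m\delta^2X_{12}^2D .
\]
The polynomial $D$ is irreducible and does not divide $R$, so the first two coefficients are coprime. It remains to check that the discriminant $(\sigma D+R)^2+4m\delta^2X_{12}^2D^2$ is not a square. Set the lower right $(m-1)\times(m-1)$ block of $X$ equal to $I$, and set $X_{12}=s$ and $X_{1j}=0$ for $j>2$. The discriminant becomes
\[
s^4+\big(2(m-1)+4m\delta^2\big)s^2+(m-1)^2,
\]
which is not a square in $\R[s]$ when $\delta\neq0$. \qed

\subsection{Proof of Proposition~\ref{prop:nogap}}\label{app:nogap}
The cone $K$ is not polyhedral and has a two-dimensional face. So it is isomorphic neither to $\R^3_+$ nor to the second-order cone, and it is not symmetric. For an integer $N\geq1$ and $0<\delta\leq1$, let
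\[
A(x)\coloneqq x_1I_N\oplus x_3I_N\oplus B(x),\qquad
B(x)\coloneqq\begin{pmatrix}x_2&\delta(x_1-x_3)\\ \delta(x_1-x_3)&(x_1+x_3)/2\end{pmatrix}.
\]
After a rescaling of $x_2$, the cone of $\det A$ along $(1,1,1)$ is $K$. Linear changes of coordinates do not affect $\kappa$, so it suffices to bound $\eta$ for $\det A$.

Given $x$, let $\rho\coloneqq\max(x_1,x_3,0)$, so that $\rho\leq\norm{A(x)_+}/\sqrt N$. Let $x'\coloneqq(\min(x_1,0),x_2,\min(x_3,0))$. Then
\[
\norm{B(x)_+-B(x')_+}\leq\norm{B(x-x')}\leq2\rho .
\]
The matrix $B(x')$ has at most one positive eigenvalue. Call it $\mu$, and set $\mu=0$ if there is none. Then $\mu\leq\norm{B(x)_+}+2\rho\leq3\norm{A(x)_+}$. If $\mu>0$, the second row of the eigenvalue equation shows that the eigenvector is proportional to $(1,s)$ with $|s|\leq2\delta$. In all cases, $\norm{B(x')_+-\diag(\mu,0)}\leq3\delta\mu$.

For $x''\coloneqq((x_1)_+,\mu,(x_3)_+)$ we have $B(x'')=\diag(\mu,0)+B(x-x')$. Therefore
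\[
\norm{A(x)_+-A(x'')}=\norm{B(x)_+-B(x'')}\leq4\rho+3\delta\mu\leq\big(4/\sqrt N+9\delta\big)\norm{A(x)_+}.
\]
By \eqref{eq:matrix}, $\sqrt\eta\leq4/\sqrt N+9\delta$, which can be made arbitrarily small. \qed

\end{document}
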